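# Beyond the Directed Connection Formulation for a Survivable Network Design Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Leitner, Raidl and Pferschy proved that their directed connection formulation strictly dominates the other known models of the $b_{\max}$-Survivable Network Design Problem. That formulation has exponentially many variables and an $\mathcal{NP}$-hard pricing problem. For integer edge lengths we give a formulation that strictly dominates it and whose size is polynomial in the graph and in the largest branch line bound. The dominance is strict even if all these bounds are zero. With positive bounds and $\kappa$ customers, the new linear relaxation can be exact while the directed one is too small by a factor of $\Omega(\sqrt\kappa)$. We also construct, for each fixed $h$, an extension of pseudo-polynomial size with integrality gap $O(\kappa^{1/h}\log^3\kappa)$ on all instances with integer lengths.

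**Keywords:** Network Design, Mixed Integer Programming, Extended Formulations, Layered Graphs, Integrality Gap

## 1 Introduction

The $b_{\max}$-Survivable Network Design Problem ($b_{\max}$-SNDP) models the extension of a fiber optic network. An ordinary customer needs one path to the existing infrastructure. A business customer needs two node-disjoint paths, except on a final branch line of bounded length.

The strongest model for this problem that we are aware of is the directed connection formulation (dCol) of Leitner, Raidl and Pferschy [16]. They prove that it strictly dominates their undirected formulation (Col), which in turn strictly dominates the earlier flow and cut models. Two drawbacks remain. Pricing in (dCol) is $\mathcal{NP}$-hard even without branch lines, and the comparison gives no guarantee on the quality of the bound.

We address both. Suppose that edge lengths are integers. Let $\kappa$ be the number of customers and $B$ the largest branch line bound.

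- A formulation (Lay) with $O(\kappa|E|(|V|+B))$ variables and constraints strictly dominates (dCol), already for $B=0$ (Theorem 10). Its relaxation is solvable in polynomial time whenever $B$ is polynomially bounded.
- On a family with $B>0$, the relaxation of (Lay) is exact and exceeds that of (dCol) by a factor of at least $\kappa/\sqrt{4\kappa+1}$. On a second family the factor is at least $|V|^\delta$ for a constant $\delta>0$ (Theorem 12).
- For each $h\ge1$, an extension (Lay$_h$) of size $(|V|(B+1))^{O(h)}$ has integrality gap $O(h^2\kappa^{1/h}\log^3(2\kappa))$ (Theorem 13). For fixed $h\ge 3$, its worst-case gap is thus asymptotically smaller than that of (dCol).

Section 2 fixes the notation and Section 3 discusses earlier work. The formulations are developed in Sections 4 and 5 and compared with (dCol) in Section 6. Section 7 concludes. The study is theoretical and reports no experiments.

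## 2 Problem Definition

We are given a simple connected graph $G=(V,E)$ with root $r$, costs $c_e\ge0$ and integer lengths $l_e\ge0$. The customers $C=C_1\,\dot\cup\,C_2\subseteq V\setminus\{r\}$ have prizes $p_k\ge0$, and $\kappa=|C|\ge1$. Each type-2 customer $k\in C_2$ has an integer bound $b_k=b_{\max}(k)\ge 0$. As in [16], its distance from $r$ is assumed to exceed $b_k$. For $k\in C_1$ we put $b_k=\infty$. Let $B=\max_{k\in C_2}b_k$, with $B=0$ if $C_2=\emptyset$.

Call a node *safe* in a subgraph $H$ if it is $r$ or lies on a cycle of $H$ through $r$. We say that $H$ *serves* $k$ if it contains a path of length at most $b_k$ from a safe node to $k$. For both customer types this is the feasibility condition of [16].

A *solution* is a pair $(x,y)\in\{0,1\}^E\times\{0,1\}^C$ such that the edges with $x_e=1$ serve all customers with $y_k=1$. In the Strategic Simulation Task (SST) we minimize

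$$c^\top x+\sum_{k\in C}p_k(1-y_k). \tag{1}$$

In the Operative Planning Task (OPT), $y$ is fixed to one and the instance is assumed to be feasible. The optimal value is denoted by $\mathrm{opt}$.

Let $A$ contain both orientations of every edge. For $k\in C_1$, let $\mathcal H_k$ be the set of directed paths from $r$ to $k$. For $k\in C_2$, a member of $\mathcal H_k$ is an oriented cycle of $G$ through $r$, together with a directed path of length at most $b_k$ from a node of that cycle to $k$. The relaxation of (dCol) has arc variables $a\ge0$, connection variables $\chi\ge0$ and $0\le y\le1$, subject to

$$\sum_{P\in\mathcal H_k}\chi^k_P\ge y_k,\qquad \sum_{P\in\mathcal H_k:\,(v,w)\in P}\chi^k_P\le a_{v,w},\qquad a_{v,w}+a_{w,v}\le1 \tag{2}$$

for all $k\in C$ and $(v,w)\in A$. Its edge variables are $x_{\{v,w\}}=a_{v,w}+a_{w,v}$.

We write $\mathcal P_{\rm dcol}$ for the projection of this relaxation to $(x,y)$, and $\mathrm{LP}_{\rm dcol}$ for the minimum of (1) over it. The same notation is used for the other models. A formulation is *valid* if its projection contains all solutions and, at each of its points with binary $x$, all customers with $y_k>0$ are served. One formulation *strictly dominates* another if its projection is contained in the other's for every instance, and properly so for some instance. The *integrality gap* is $\mathrm{opt}/\mathrm{LP}$.

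## 3 Related Work

The problem is due to Bachhiesl et al. [1]. Wagner et al. gave the flow and cut formulations [23, 24] that are dominated by (Col) and (dCol) [16]. The directed model rests on the orientation theorem of Chimani et al. [4] for $\{0,1,2\}$-survivable networks.

Models with a survivable core and a separate access level appear in Balakrishnan et al. [2] and Chimani et al. [5]. Magnanti and Raghavan [19] use fractional orientations to strengthen edge-connectivity models. Layered graphs were applied to hop-constrained trees by Gouveia et al. [9] and to connected facility location by Ljubić and Gollowitzer [18]. Model (Lay) combines these ideas, with depth measured from a core that is itself a decision.

Our separating instances adapt the directed Steiner tree instances of Zosin and Khuller [26] and the amplification idea of Li and Laekhanukit [17]. What we add is a choice of lengths that makes the layered relaxation strong on them. For the general link between length bounds and directed Steiner trees, see Chekuri and Jain [3].

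For directed Steiner trees, relaxations with small gap come from height reduction [13, 25] and the tree rounding of Garg et al. [8]; see Rothvoß [22] and Laekhanukit [15]. Hajiaghayi and Yun [12] recently gave cost-independent relaxations with gap $O(h^3\kappa^{1/h})$. Sections 5.2 and 6.3 follow this approach and include the proofs. The new ingredient is Lemma 6, which represents a node-biconnected core by an arborescence. It uses the short-cycle method of Rizzi [21] with the random deletion of Freedman and Hastings [6]; see Knauer [14] for recent results on such cycle bases. Tree embeddings were used for other two-connectivity problems by Gupta et al. [11] and by Grandoni and Laekhanukit [10].

## 4 The Layered Formulation for $b_{\max}$-SNDP

We keep the core undirected, so that node-disjointness is a network flow condition. Only the trees attached to the core are directed.

### 4.1 Fans

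Let $r\in S\subseteq V$ and $w\notin S$. A *fan* from $w$ to $S$ consists of two edge-disjoint paths from $w$ to $S$. Their inner nodes avoid $S$, and they share no node except $w$ and possibly $r$. The fans from $w$ to $\{r\}$ are exactly the cycles through $w$ and $r$.

Let $\mathcal K(w,S)$ be the cone of pairs $(\theta,g)\in\mathbb R_{\ge0}\times\mathbb R^A_{\ge0}$ that satisfy the following conditions:

- No flow of $g$ enters $w$ or leaves a node of $S$.
- Exactly $2\theta$ units leave $w$, and flow is conserved outside $S\cup\{w\}$.
- Each arc carries at most $\theta$, and each node other than $r$ receives at most $\theta$.

For $e=\{v,v'\}$ put $\bar g_e=g_{v,v'}+g_{v',v}$. A fan directed away from $w$ gives a point $(1,g)$ of the cone, and $\bar g$ is then the incidence vector of the fan.

**Lemma 1** *(a) If $(\theta,g)\in\mathcal K(w,S)$, there are nonnegative weights on the fans from $w$ to $S$, summing to $\theta$, such that the fans containing an edge $e$ have total weight at most $\bar g_e$.*

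*(b) If all nodes of $S$ are safe in $H$ and $H$ contains a fan from $w$ to $S$, then $w$ is safe in $H$.*

**Proof** (a) We may scale to $\theta=1$, the case $\theta=0$ being trivial. After splitting nodes and adding a sink behind $S$, the conditions describe a network flow polytope with integer data. So $g$ is a convex combination of integer points. Each of these contains two paths from $w$ to $S$, and the capacities force them to form a fan.

(b) Otherwise, by Menger's theorem, a single edge or a single node other than $w$ and $r$ separates $w$ from $r$ in $H$. One path of the fan avoids this element. Its end in $S$ is safe, so it reaches $r$ while avoiding the element too. This is a contradiction. ∎

### 4.2 The Model

The layered digraph $L$ has nodes $(v,d)$ with $v\in V$ and $d\in\{0,\dots,B,\infty\}$. For each $(v,w)\in A$ and each $d$, it has an arc from $(v,d)$ to $(w,d')$. Here $d'=d+l_{\{v,w\}}$ if this sum is at most $B$, and $d'=\infty$ otherwise. Let $L(v,w)$ be the set of these arcs, and let $L(e)=L(v,w)\cup L(w,v)$ for $e=\{v,w\}$.

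Variable $u_e$ marks a core edge and $t_\alpha$ a tree arc of $L$. Variable $z^k_j$ selects $j$ as the node at which customer $k$ leaves the core. Model (Lay) minimizes (1) subject to

$$u_e+\sum_{\alpha\in L(e)}t_\alpha\le x_e\qquad\forall e\in E \tag{3}$$

$$\sum_{j\in V}z^k_j=y_k\qquad\forall k\in C \tag{4}$$

$$(z^k_j,g^{k,j})\in\mathcal K(j,\{r\})\qquad\forall k\in C,\ \forall j\ne r \tag{5}$$

$$\sum_{j\ne r}\bar g^{k,j}_e\le u_e\qquad\forall k\in C,\ \forall e\in E \tag{6}$$

$$f^k\le t\qquad\forall k\in C. \tag{7}$$

Here $f^k$ is a flow in $L$ with supply $z^k_j$ at each node $(j,0)$. It is absorbed, in variable amounts, at the nodes $(k,d)$ with $d\le b_k$. All variables are nonnegative, $y\le 1$, and $x$ is binary. The relaxation has $0\le x\le 1$. There are $O(\kappa|E|(|V|+B))$ variables and constraints.

A *route* for $k$ is a triple $(j,Z,W)$. Here $Z$ is a cycle through $r$ and $j$, empty if $j=r$, and $W$ is a directed path in $L$ from $(j,0)$ to some $(k,d)$ with $d\le b_k$. The path $W$ projects to a walk in $G$ of length at most $b_k$.

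**Lemma 2** *For each point of the relaxation of* (Lay) *and each $k\in C$, there are nonnegative weights on the routes for $k$ that sum to $y_k$. The routes with $e\in Z$ have total weight at most $u_e$, and those with $\alpha\in W$ have total weight at most $t_\alpha$.*

**Proof** Decompose $f^k$ into paths and discard its cycles. The paths starting at $(j,0)$ have total weight $z^k_j$. For $j\neq r$, Lemma 1(a) gives cycles through $r$ and $j$ of the same total weight. Pair these paths and cycles proportionally, and apply (4), (6) and (7). ∎

**Lemma 3** (Lay) *is valid.*

**Proof** If $x$ is binary and $y_k>0$, a route of positive weight uses only edges with $x_e=1$, by (3). So $k$ is served.

Conversely, let $H$ be the graph of a solution. Grow a shortest path forest, with respect to $l$, from the set of safe nodes of $H$. We call it the *access forest*. The depth of a node is its distance from the safe nodes, replaced by $\infty$ if it exceeds $B$. Identify each forest arc $(v,w)$ with the arc of $L(v,w)$ that starts at the depth of $v$.

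Set $t=1$ on these arcs and $u=1$ on the edges lying on cycles of $H$ through $r$. Every forest edge has an unsafe end, so (3) holds. If $y_k=1$, the forest path to $k$ has length at most $b_k$ and starts at a safe node $j$. This path, together with a cycle through $r$ and $j$ if $j\neq r$, defines $f^k$, $z^k$ and $g^{k,j}$. ∎

## 5 The Extended Formulations for $b_{\max}$-SNDP

We next represent whole solutions, including their cores, by arborescences. Throughout, let $\Lambda=\lceil\log_2(4\kappa)\rceil$.

### 5.1 Representing a Solution by an Arborescence

The digraph $D$ has three kinds of nodes, called *states*: the sets $S$ with $r\in S\subseteq V$ and $|S|\le4$, the nodes of $L$, and a terminal $\hat k$ for each customer $k$. Its root is $\{r\}$. Its arcs, and the edge sets of $G$ that *realize* them, are as follows.

- A *fan arc* leads from $S$ to $S\cup\{w\}$, where $|S|\le3$ and $w\notin S$. It is realized by any fan from $w$ to $S$.
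- Each arc in $L(e)$ is an arc of $D$ and is realized by $\{e\}$.
- *Free arcs* lead from $S$ to each state $S'\subsetneq S$, from $S$ to $(v,0)$ for $v\in S$, and from $(k,d)$ to $\hat k$ for $d\le b_k$. They are realized by the empty set.

**Lemma 4** *If $H$ contains a realization of every arc of a directed walk from $\{r\}$ to $\hat k$, then $H$ serves $k$.*

**Proof** By Lemma 1(b) and induction, every set visited by the walk consists of safe nodes. The remainder of the walk gives a walk in $H$ of length at most $b_k$ from one of these nodes to $k$. ∎

**Lemma 5** *A graph with cyclomatic number at most $\kappa$ has a random cycle basis in which every edge lies on at most $2\Lambda$ cycles in expectation.*

**Proof** Repeat the following while a cycle remains. Delete nodes of degree at most one until none is left. A *thread* is a maximal path, possibly closed, whose inner nodes have degree two. A component that is a cycle counts as one thread.

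Some cycle consists of at most $2\Lambda$ threads. This is clear if a component is a cycle. Otherwise, replacing threads by edges gives a multigraph of minimum degree at least three and cyclomatic number at most $\kappa$. It therefore has fewer than $2\kappa$ nodes. If its girth exceeded $2\Lambda$, a breadth-first search to depth $\Lambda$ would meet at least $2^\Lambda$ distinct nodes, which is impossible.

Record such a cycle and delete one of its threads uniformly at random. The cyclomatic number drops by one. Each recorded cycle has an edge missing from all later ones, so the recorded cycles form a basis. Whenever an edge lies on a recorded cycle, it is deleted with probability at least $1/(2\Lambda)$. This gives the bound. ∎

**Lemma 6** *Let $(x,y)$ be a solution with $y\neq0$. There is a random arborescence in $D$, with root $\{r\}$ and leaf set $\{\hat k: y_k=1\}$, together with a realization of each of its arcs, such that every edge $e$ lies in at most $2\Lambda^2x_e$ realizations in expectation.*

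**Proof** Let $H$ be the graph of the solution. Consider the paths of the access forest to the customers with $y_k=1$, and let $J$ be the set of their starting nodes other than $r$. Let $U$ be a minimal subgraph of $H$ that contains $r$ and in which all nodes of $J$ are safe. By minimality, each edge of $U$ lies on a cycle of $U$ through $r$.

*The cyclomatic number of $U$ is at most $\kappa$.* Start with the subgraph $U'$ consisting of $r$ alone. While some $j\in J$ is missing from $U'$, take a cycle of $U$ through $r$ and $j$. Follow it from $j$ in both directions until it meets $U'$, and add the traversed edges to $U'$. The two meeting points are distinct or both equal $r$, so all new nodes are safe in $U'$ by Lemma 1(b). There are at most $\kappa$ steps, each raising the cyclomatic number by one. At the end $U'=U$ by minimality.

*Ordering a basis.* Draw a cycle basis of $U$ from Lemma 5. List its cycles through $r$. Then keep appending basis cycles that share an edge with a listed one, for as long as possible.

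Let $E_1$ and $E_2$ be the edge sets of the listed and unlisted cycles. They are disjoint, and $E_2$ has no edge at $r$. Every cycle of $U$ is a sum of basis cycles modulo two, so it meets both $E_1$ and $E_2$ in even subgraphs. It therefore lies entirely in one of them. Hence all cycles through $r$ lie in $E_1$. These cycles cover $U$, so every basis cycle is listed.

For each basis cycle $Z$ avoiding $r$, fix an *anchor* edge that it shares with an earlier cycle. Let $P_Z$ be the path obtained from $Z$ by deleting its anchor. For a basis cycle $Z$ through $r$, let $P_Z$ be $Z$ read as a closed path from $r$ to $r$. Mark the nodes of $J$ and the ends of all anchors. At most $3\kappa<2^\Lambda$ nodes are marked.

*Collecting arcs of $D$.* We process the cycles in the listed order. Call a state *reached* if the arcs collected so far lead to it from $\{r\}$.

Suppose that $P$ is a subpath of $P_Z$ with ends $v,v'$, and that $\{r,v,v'\}$ is reached. If $P$ has marked inner nodes, let $w$ be a median one. Then $P$ is a fan from $w$ to $\{r,v,v'\}$. Collect the fan arc to $\{r,v,v',w\}$ with realization $P$. Using free arcs where needed, reach $\{r,v,w\}$ and $\{r,w,v'\}$. Then recurse on the two parts of $P$.

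Start this recursion with $P=P_Z$. When it ends, each marked node of $Z$ belongs to a reached set. Moreover, $\{r,v,v'\}$ is reached for each edge $\{v,v'\}$ of $Z$ with two marked ends. Such an edge is either the anchor of $Z$ or a final piece of the recursion.

It follows by induction that the starting state of each cycle is reached when its turn comes. That state is either $\{r\}$ or belongs to an anchor lying on an earlier cycle.

The recursion has at most $\Lambda$ levels, and the fans of one level are edge-disjoint. Each edge of $U$ therefore lies in at most $2\Lambda^2$ fans in expectation.

Every $j\in J$ lies on a basis cycle, so it belongs to a reached set. Collect a free arc to $(j,0)$ for each $j\in J\cup\{r\}$, the arcs of the access forest, and the free arcs to the required terminals. Forest edges lie outside $U$ and are used once each. All required terminals are now reached, and we keep a minimal arborescence reaching them. ∎

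### 5.2 The Model

Fix an integer $h\ge1$, and put

$$K=\lceil\kappa^{1/h}\rceil,\qquad \Theta=4hK\Lambda^2.$$

Let $\sigma=(s_1,\dots,s_i)$ range over all sequences of states with $0\le i\le h$, and put $s_0=\{r\}$. Each nonempty $\sigma$ has a variable $\eta_\sigma$ and a flow $\varphi^\sigma$ in $D$ of value $\eta_\sigma$ from $s_{i-1}$ to $s_i$. If these two states coincide, $\varphi^\sigma$ is a circulation. Variable $q^k_\sigma$ is the amount of customer $k$'s demand that passes through the states of $\sigma$.

Model (Lay$_h$) is (Lay) with these additional nonnegative variables and the constraints

$$q^k_\emptyset=y_k,\qquad q^k_\sigma=\sum_s q^k_{\sigma s}\qquad\forall k,\ \forall |\sigma|<h \tag{8}$$

$$q^k_\sigma=0\qquad\forall k,\ \forall|\sigma|=h\text{ with }s_h\ne\hat k \tag{9}$$

$$q^k_\sigma\le\eta_\sigma\qquad\forall k,\ \forall\sigma\ne\emptyset \tag{10}$$

$$\xi_\alpha=\sum_{\sigma\ne\emptyset}\varphi^\sigma_\alpha\qquad\text{for all arcs }\alpha\text{ of }D \tag{11}$$

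$$(\xi_\alpha,g^\alpha)\in\mathcal K(w,S)\qquad\text{for all fan arcs }\alpha=(S,S\cup\{w\}) \tag{12}$$

$$\sum_{\alpha\text{ fan arc}}\bar g^\alpha_e+\sum_{\alpha\in L(e)}\xi_\alpha\le\Theta x_e\qquad\forall e\in E. \tag{13}$$

Since $D$ has $O(|V|^3+|V|B)$ states, the model has size $(|V|(B+1))^{O(h)}$. Its constraints do not depend on the costs or prizes.

**Lemma 7** (Lay$_h$) *is valid.*

**Proof** By Lemma 3 it suffices to extend each solution to the new variables. For $y=0$, set them all to zero. Otherwise draw an arborescence $R$ from Lemma 6 and order its leaves by depth-first search.

The whole sequence of leaves is the interval of level $0$. For $0\le i<h$, split every interval of level $i$ into at most $K$ nonempty intervals of level $i+1$, each with at most $K^{h-i-1}$ leaves. Assign the root of $R$ to the interval of level $0$. Assign to every other interval $I$ the lowest common ancestor $s(I)$ of its leaves.

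An interval $I$ of positive level defines a sequence $\sigma$, formed by the states assigned to its ancestors of positive level and to $I$ itself. Let $I'$ be its parent interval. Add one to $\eta_\sigma$, and add to $\varphi^\sigma$ a unit flow along the path of $R$ from $s(I')$ to $s(I)$. For $y_k=1$, set $q^k=1$ on the empty sequence and on the sequences of the intervals containing $\hat k$. With all remaining values zero, (8)–(10) hold.

The leaves below an arc $\alpha$ of $R$ form an interval $\Phi$. The path from $s(I')$ to $s(I)$ uses $\alpha$ only if $I\subseteq\Phi$ and either $I'$ has level $0$ or $I'\not\subseteq\Phi$. At each level, at most two intervals meet $\Phi$ without being contained in it. Thus (11) gives $\xi_\alpha\le2hK$.

For each fan arc of $R$, let $g^\alpha$ be $\xi_\alpha$ times the flow of its realization. Then (12) holds. By Lemma 6, the left side of (13) has expectation at most $2hK\cdot2\Lambda^2x_e=\Theta x_e$. All constraints are linear, so the expected values of the new variables are feasible. ∎

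## 6 Polyhedral Comparison

### 6.1 Dominance

**Lemma 8** $\mathcal P_{\rm lay}\subseteq\mathcal P_{\rm dcol}$.

**Proof** Take a point of the relaxation of (Lay), and let $\varepsilon_e\ge0$ be the slack in (3). For both orientations $(v,w)$ of $e$, set

$$a_{v,w}=\frac{u_e+\varepsilon_e}{2}+\sum_{\alpha\in L(v,w)}t_\alpha .$$

Then $a_{v,w}+a_{w,v}=x_e\le1$.

Fix $k$ and take the weighted routes of Lemma 2. Split the weight of each route with a nonempty cycle equally between the two orientations of that cycle. An arc $(v,w)$ then lies on cycles of total weight at most $u_e/2$. It lies on projected walks of total weight at most $\sum_{\alpha\in L(v,w)}t_\alpha$.

Each oriented route contains a member of $\mathcal H_k$. For $k\in C_1$, its arcs contain a directed path from $r$ to $k$. For $k\in C_2$, the cycle is nonempty because $r$ is too far from $k$. After its last visit to the cycle, the walk contains a directed path to $k$ of length at most $b_k$.

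Moving the weight of each oriented route to such a member of $\mathcal H_k$ gives values $\chi^k$ satisfying (2). ∎

**Lemma 9** *There is an SST instance with five nodes and $B=0$ for which $\mathrm{LP}_{\rm dcol}\le 15/2$ and $\mathrm{LP}_{\rm lay}=\mathrm{opt}=8$.*

**Proof** Let $V=\{r,s,i,j,k\}$, $C_2=\{i,j\}$ and $C_1=\{k\}$, with $p_i=p_j=2$ and $p_k=4$. The edges $ri,rj,ik,jk$ cost two, and the edges $rs,is,js$ cost one. All lengths are one. Note that $c_e$ is the number of ends of $e$ other than $s$.

In (dCol), give value $1/2$ to the arcs

$$(r,i),\ (i,s),\ (s,j),\ (j,r),\ (r,s),\ (i,k),\ (j,k).$$

The cycle $r,i,s,j,r$ supports $y_i=y_j=1/2$. The paths $r,i,k$ and $r,s,j,k$ support $y_k=1$. The objective value is $11/2+2=15/2$.

Now consider (Lay), and write $u(v)$ for the sum of $u$ over the edges at $v$. Every route for $i$ has $i$ on its cycle, so $u(i)\ge2y_i$. Likewise $u(j)\ge2y_j$.

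For a route for $k$, count the cycle edges at $r$ and at $k$, and add the cost of its walk. The total is at least four:

- If the walk starts at $r$, it costs at least four.
- If it starts at $k$, the cycle contributes four.
- Otherwise the cycle contributes at least two, and the last edge of the walk costs two.

Lemma 2 therefore gives

$$u(r)+u(k)+\sum_e c_e\sum_{\alpha\in L(e)}t_\alpha\ge4y_k.$$

Since $u(r)+u(i)+u(j)+u(k)=c^\top u$, adding the three inequalities and using (3) yields $c^\top x\ge2y_i+2y_j+4y_k$. So (1) is at least $8$, which the empty solution attains. ∎

**Theorem 10** (Lay) *is a valid formulation with $O(\kappa|E|(|V|+B))$ variables and constraints that strictly dominates* (dCol). *The dominance is strict already among instances with $B=0$.*

**Proof** Combine Lemmas 3, 8 and 9. ∎

By Theorems 3, 6 and 7 of [16], (Lay) also strictly dominates (Col) and the models of [23, 24].

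### 6.2 The Size of the Improvement

For integers $m,\nu\ge1$ we define an instance $G_{m,\nu}$. Let $M=m(m+1)$. The customers are the tuples $k\in\{1,\dots,M\}^\nu$, so $\kappa=M^\nu$. All are of type 2 and have prize one. Give them distinct numbers $\mathrm{num}(k)\in\{1,\dots,\kappa\}$.

The graph has a node $X$ for each $\nu$-tuple of $m$-subsets of $\{1,\dots,M\}$. It has two nodes $Y,Y'$ for each $\nu$-tuple $Y$ of $(m+1)$-subsets. The relations $X\subset Y$ and $k\in Y$ are read coordinatewise. If $X\subset Y$, the coordinatewise difference $Y\setminus X$ is a customer.

Call $k$ *near* $X$ if $k_i\in X_i$ for more than $\nu/2$ indices $i$. Let $c_1$ be the number of customers near $X$. For $X\subset Y$, let $c_2$ be the number of customers $k\in Y$ that are not near $X$. By symmetry, neither number depends on $X$ or $Y$.

Add nodes $r,r',o$, and put $\lambda=\kappa+1$. The edges are as follows.

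| Edges | Cost | Length |
|---|---|---|
| the triangle on $r,r',o$ | $0$ | $5\lambda$ |
| $oX$ | $c_1$ | $\lambda$ |
| $XY$ for $X\subset Y$ | $0$ | $\lambda+\mathrm{num}(Y\setminus X)$ |
| $YY'$ | $c_2$ | $\lambda$ |
| $Y'k$ for $k\in Y$ | $0$ | $\lambda$ |

All bounds are $b_k=5\lambda-1$. The triangle is the only cycle through $r$, and an admissible branch line has at most four edges. Hence the branch lines to $k$ are exactly the paths $o,X,Y,Y',k$ with $X\subset Y$ and $k\in Y$.

**Lemma 11** *For $G_{m,\nu}$, in both variants,*

$$\mathrm{LP}_{\rm lay}\ge\kappa\qquad\text{and}\qquad \mathrm{LP}_{\rm dcol}\le c_1\Big(\frac{m+1}{m}\Big)^{\nu}+c_2\,m^\nu .$$

**Proof** In $L$, the branch line through $X$ and $Y$ uses an arc $\alpha_X$ from $(o,0)$ to $(X,\lambda)$. It also uses an arc $\alpha_{X,Y}\in L(Y,Y')$ that starts at depth $2\lambda+\mathrm{num}(Y\setminus X)$. This depth and $Y$ determine $X$, so distinct pairs $(X,Y)$ give distinct arcs. By Lemma 2,

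$$y_k\le\sum_{X:\ k\text{ near }X}t_{\alpha_X}+\sum_{\substack{X\subset Y:\ k\in Y,\\ k\text{ not near }X}}t_{\alpha_{X,Y}}.$$

Summing over $k$ and using (3) gives

$$\sum_k y_k\le c_1\sum_Xt_{\alpha_X}+c_2\sum_{X\subset Y}t_{\alpha_{X,Y}}\le c^\top x.$$

So (1) is at least $\kappa$.

In (dCol), let $k$ use the branch lines with $Y\setminus X=k$. There are $T=\binom{M-1}{m}^\nu$ of them, and they are edge-disjoint. Give each weight $1/T$. Orient the triangle cyclically with value one, and give value $1/T$ to all other arcs directed from $o$ towards the customers. This supports $y=1$ at cost

$$\frac{c_1\binom Mm^\nu+c_2\binom M{m+1}^\nu}{T},$$

which is the stated bound. ∎

**Theorem 12** *The following hold in both variants.*

*(a) For each $m\ge1$ there is an instance with $\kappa=m(m+1)$ customers such that $\mathrm{LP}_{\rm lay}=\mathrm{opt}=\kappa$ and $\mathrm{LP}_{\rm dcol}\le\sqrt{4\kappa+1}$.*

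*(b) For some constant $\delta>0$, there are arbitrarily large instances with $B\le5|V|$ and $\mathrm{LP}_{\rm lay}\ge|V|^\delta\,\mathrm{LP}_{\rm dcol}$.*

**Proof** (a) For $\nu=1$ we have $c_1=m$ and $c_2=1$. Lemma 11 gives $\mathrm{LP}_{\rm dcol}\le2m+1=\sqrt{4\kappa+1}$. One node $X$ together with all $Y\supset X$ serves every customer, at cost $m+(M-m)=\kappa$. This matches the lower bound of Lemma 11.

(b) Take $m=8$, so that $M=72$. Counting customers by the set of indices with $k_i\in X_i$ gives

$$c_1\le2^\nu(mM)^{\nu/2}=48^\nu,\qquad c_2\le2^\nu m^{\nu/2}\le6^\nu .$$

Thus $\mathrm{LP}_{\rm dcol}\le54^\nu+48^\nu$, whereas $\mathrm{LP}_{\rm lay}\ge72^\nu$. The ratio is at least $\frac12(4/3)^\nu$. Finally, $|V|=2^{O(\nu)}$ and $B=5\kappa+4\le5|V|$. ∎

### 6.3 The Worst-Case Gap

Layering alone does not remove large gaps. In $G_{m,1}$, give every edge $XY$ length $\lambda$. The solutions do not change, but each edge is now used at only one depth. The fractional point of Lemma 11 then extends to (Lay), whose gap is therefore also $\Omega(\sqrt\kappa)$. The extended formulations overcome this.

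**Theorem 13** *For every $h\ge1$, the valid formulation* (Lay$_h$) *has size $(|V|(B+1))^{O(h)}$ and strictly dominates* (dCol). *In both variants its relaxation value $\mathrm{LP}_h$ satisfies*

$$\mathrm{opt}\le O\big(h^2\kappa^{1/h}\log^3(2\kappa)\big)\cdot\mathrm{LP}_h .$$

**Proof** Validity is Lemma 7. Dominance follows from Theorem 10, because (Lay$_h$) contains (Lay). It remains to round an optimal point of the relaxation.

Let $\gamma_\alpha$ be the cost of a cheapest realization of the arc $\alpha$ of $D$. Arcs without a realization carry no flow, by (12) and Lemma 1(a), and we delete them. For nonempty $\sigma=(s_1,\dots,s_i)$ with $\eta_\sigma>0$, let $d_\sigma$ be the $\gamma$-distance from $s_{i-1}$ to $s_i$. Lemma 1(a) and (11)–(13) give

$$\sum_{\sigma}\eta_\sigma d_\sigma\le\sum_\alpha\gamma_\alpha\xi_\alpha\le\Theta\,c^\top x. \tag{14}$$

Put $\pi_\emptyset=1$ and $\pi_\sigma=\max_kq^k_\sigma$ for $\sigma\ne\emptyset$. Then $\pi_{\sigma s}\le\pi_\sigma$ by (8), and $\pi_\sigma\le\eta_\sigma$ for $\sigma\ne\emptyset$ by (10). Sequences with $\pi_\sigma=0$ are ignored from now on.

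In one *round*, select the empty sequence. For each selected $\sigma$ with $|\sigma|<h$, select each extension $\sigma s$ independently with probability $\pi_{\sigma s}/\pi_\sigma$. For each selected nonempty sequence, buy cheapest realizations along a shortest path from $s_{i-1}$ to $s_i$. A sequence $\sigma$ is selected with probability $\pi_\sigma$. By (14), the expected cost of a round is at most $\Theta\,c^\top x$.

Fix a customer $k$ with $y_k\ge1/2$. Let $Q$ be the sum of $q^k_\sigma/\pi_\sigma$ over the selected sequences of length $h$. If $Q>0$, then $k$ is served, by (9) and Lemma 4. By (8), $\mathbb E[Q]=y_k$.

Two sequences $\sigma,\tau$ with longest common prefix $\rho$ are both selected with probability $\pi_\sigma\pi_\tau/\pi_\rho$. Also by (8), the values $q^k_\tau$ over the extensions $\tau$ of $\rho$ to length $h$ sum to $q^k_\rho\le\pi_\rho$. Hence

$$\mathbb E[Q^2]\le\sum_{|\sigma|=h}q^k_\sigma\sum_{\rho\text{ prefix of }\sigma}\frac{q^k_\rho}{\pi_\rho}\le(h+1)y_k .$$

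The Cauchy–Schwarz inequality gives

$$\Pr[Q>0]\ge\frac{\mathbb E[Q]^2}{\mathbb E[Q^2]}\ge\frac1{2(h+1)}.$$

Perform $N=\lceil2(h+1)\ln(2\kappa)\rceil$ independent rounds. Each customer with $y_k\ge1/2$ remains unserved with probability at most $1/(2\kappa)$. So all of them are served with probability at least $1/2$. Conditional on this event, the expected edge cost is at most $2N\Theta\,c^\top x$.

Every other customer has $p_k\le2p_k(1-y_k)$. Consequently $\mathrm{opt}\le2N\Theta\cdot\mathrm{LP}_h$. Since $K\le2\kappa^{1/h}$, this is the claimed bound. ∎

For fixed $h\ge3$ this gap is $o(\sqrt\kappa)$. So (Lay$_h$) then strictly dominates (Lay) as well.

### 6.4 Limits of Further Improvement

The dependence on $B$ cannot be reduced to a polynomial in $\log B$ unless $\mathcal P=\mathcal{NP}$. Take an instance of the length-constrained shortest path problem, which is $\mathcal{NP}$-hard [7]. Attach a free triangle with long edges at its source, as in Section 6.2, and make its target the only customer, of type 2. In the OPT variant, $\mathrm{LP}_{\rm dcol}$ equals the cost of a cheapest admissible path. The same holds for every valid formulation that dominates (dCol). The relaxation of such a formulation is therefore $\mathcal{NP}$-hard to solve when lengths are given in binary.

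The same triangle embeds any layered directed Steiner tree instance whose terminals lie in the last layer. One forgets the directions, uses unit lengths, and sets all bounds to the index of the last layer, the root being in layer zero. Branch lines are then exactly the directed paths from the root to the terminals.

Hajiaghayi and Yun [12, Theorem 1.3] show that, unless $\mathsf{FPT}=\mathsf{W[1]}$, these instances have no deterministic polynomial-time approximation with an effectively subpolynomial ratio, such as a polylogarithmic one. This barrier thus also holds for $b_{\max}$-SNDP with $B\le|V|$.

## 7 Conclusions and Future Work

For integer lengths, the directed connection formulation is strictly dominated by a model of pseudo-polynomial size that needs no pricing. The improvement in the bound can be polynomial in the number of customers or nodes. Extending the model lowers the worst-case gap from $\Omega(\sqrt\kappa)$ for (dCol) to $O(\kappa^\varepsilon)$, for any fixed $\varepsilon>0$, still at pseudo-polynomial size.

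Whether (Lay) is also faster in practice has to be tested, since (dCol) was integral on almost all benchmark instances for which its relaxation was solved in [16]. The models (Lay$_h$) are large and mainly of theoretical interest. We leave open whether $\sqrt\kappa$ is the exact order of the worst-case gap of (dCol), and whether the factor $\Lambda^2$ in Lemma 6 can be replaced by a constant.
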